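\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newenvironment{proof-of}[1]{\par\smallskip{\it Proof of #1.\,}}{\hfill\IEEEQED\par\smallskip}
\newenvironment{pf}{\par{\it Proof.\,}}{\hfill\IEEEQED\par\smallskip}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Switching Monotone Bistable Systems under Weak Noise: Each Measurement Buys One Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine what measurements are worth when a noisy bistable reaction network has to be moved from one stable state to the other. We work in the limit of large volume $V$. We assume that the rate equations are monotone with an irreducible Jacobian, that their remaining steady states are linearly unstable, and that the noise is nondegenerate. The Markov chain itself need not be monotone, and trajectories on the basin boundary need not converge. We first show that the success probability of an open-loop pulse follows a Gaussian law across the switching separatrix, including its moderate deviation tails. We then minimise the expected dose plus a penalty for failure. The price of the dose grows unboundedly but subexponentially with time, and the penalty exceeds the deterministic optimum. With $k$ exact measurements of the state, the optimal cost exceeds the deterministic one by $(\gamma_*+o(1))\sqrt{\log^{(k+1)}(V)/V}$. Here $\log^{(k+1)}$ is the iterated logarithm, and the constant $\gamma_*$ is the same for every fixed $k$. To match continuous feedback within $O(V^{-1/2})$, it is necessary and sufficient to allow $\log^*V-O(1)$ measurements. The results apply to the genetic toggle switch and to the eight-species repressilator.
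\end{abstract}

\section{Introduction}
This paper asks how often a cell has to be observed in order to be switched reliably and with a small dose. The question comes from synthetic biology, where inducers are toxic in large amounts and single-cell measurements are expensive. For these reasons Sootla, Oyarz\'un, Angeli and Stan~\cite{source} proposed to dispense with measurements and apply a pulse
\begin{equation}\label{eq:pulse}
u(t)=\mu h(t,\tau),\qquad h(t,\tau)=\begin{cases}1&0\le t\le\tau,\\0&t>\tau.\end{cases}
\end{equation}
For deterministic monotone systems they proved that the successful pairs $(\mu,\tau)$ are bounded by a monotone curve, the \emph{switching separatrix}. Optimal and closed-loop pulses for deterministic models were later studied in~\cite{koopman}.

The cheapest pulses lie next to the separatrix, which is exactly where molecular noise decides the outcome. The stochastic switching problem was left open in~\cite{source}, with the suggestion that it calls for a theory of stochastically monotone decision processes. Comparison theorems for stochastic networks are now available~\cite{campos,cappelletti}. They impose conditions on the reactions themselves and give orderings, so they do not say how large a safety margin must be or how much of it a measurement saves.

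\emph{Contributions.} We solve the stochastic problem asymptotically, for large volume $V$. The rate equations must be monotone and irreducible, their non-attracting steady states linearly unstable, and the noise nondegenerate. Theorem~\ref{thm:probit} gives the success probability of open-loop inputs near the threshold. Theorem~\ref{thm:main}, our main result, concerns the cost ``expected dose plus a penalty for failure'', with a price of the dose that increases slowly and without bound. With no, one and two exact measurements, the smallest possible excess over the deterministic cost is asymptotic to
\[
\gamma_*\sqrt{\frac{\log V}{V}},\qquad \gamma_*\sqrt{\frac{\log\log V}{V}},\qquad \gamma_*\sqrt{\frac{\log\log\log V}{V}},
\]
and so on. The lower bounds cover all input shapes and all adaptive choices of measurement times. We also show that the useful measurements come late: continuous observation over any fixed initial interval does not change the order of the excess.

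An error-function profile across the separatrix of a planar saddle was derived formally by Mangel and Ludwig~\cite{mangel}. For diffusions, exit from a hyperbolic equilibrium was analysed in~\cite{kifer,bakhtin}, and exit through a smooth invariant boundary in~\cite{day}. Theorem~\ref{thm:probit} follows this line of work, but smoothness of the boundary is derived and no convergence on it is assumed. This matters because near-critical pulses in~\cite{source} make the repressilator oscillate. The geometry we use is close to results of Tere\v{s}\v{c}\'ak~\cite{terescak} and Bena\"im~\cite{benaim}, and the finite-time Gaussian approximation goes back to Kurtz~\cite{kurtz}. Control with few observations is classical for linear systems~\cite{kushner,astrom}. The nearest analogue of Theorem~\ref{thm:main} that we know is multistage sampling~\cite{bartroff}, where a drifting Brownian motion must cross a level in few stages with little overshoot. To our knowledge, the iterated logarithm law for the value of measurements is new.

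\emph{Organisation.} Section~\ref{s:prelim} sets up the problem and describes the mechanism behind the results, which are stated in Section~\ref{s:theory}. Section~\ref{s:comp} discusses computation, and Section~\ref{s:examples} gives examples. The Appendix contains the proofs.

\emph{Notation.} We write $|\cdot|$ for the maximum norm, $\|\cdot\|_1$ for the sum norm, $\one$ for the vector of ones, $1_O$ for the indicator of a set $O$, and $y_\pm=\max(\pm y,0)$. The standard normal distribution function is $\Phi$. The $k$-fold natural logarithm is $\log^{(k)}$, and $\log^*V$ is the least $k$ with $\log^{(k)}V\le1$. Convergence of inputs always means weak-$*$ convergence in $L^\infty$.

\section{Preliminaries}\label{s:prelim}
Consider $n$ species and finitely many reactions in a volume $V$. The vector of concentrations $X(t)$ jumps by $\nu_i/V$ at rate $Va_i(X,u)+O(1)$. The functions $a_i\ge0$ are affine in the input $u\in[0,\bar\mu]$, and the uniformly bounded term allows for mass-action corrections. The \emph{rate equations} and the noise covariance are
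\begin{equation}\label{eq:ode}
\dot x=g(x,u)=\sum_i a_i(x,u)\nu_i=g(x,0)+u\,b(x),\qquad Q(x,u)=\sum_i a_i(x,u)\nu_i\nu_i^\top .
\end{equation}
Let $\phi(t,x,u)$ be the flow of~\eqref{eq:ode} under a measurable input. Put $\phi_t(x)=\phi(t,x,0)$ and $M_t(x)=\partial_x\phi_t(x)$.

We write $x\preceq y$ for the componentwise order, $x\prec y$ if also $x\ne y$, and $x\ll y$ if all inequalities are strict. Other orthant orders reduce to this one by changing the signs of coordinates. If $\partial_xg$ has nonnegative off-diagonal entries and $b\succeq0$ on an invariant box, then $\phi(t,x,u)$ is nondecreasing in $x$ and $u$~\cite{angeli}, and~\eqref{eq:ode} is called \emph{monotone}.

\subsection{Problem Formulation}
We make the following {\bf assumptions} on the network.
\begin{enumerate}
\item[{\bf A1.}] The $a_i$ are $C^1$ near a compact box $\cD$. For each $u\in[0,\bar\mu]$, the field $g(\cdot,u)$ points strictly inwards on every face of $\cD$. The matrix $Q(x,0)$ is positive definite on $\cD$.
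\item[{\bf A2.}] On $\cD\times[0,\bar\mu]$, the off-diagonal entries of $\partial_xg$ are nonnegative, $\partial_xg(x,0)$ is irreducible, and $b(x)\succ0$.
\item[{\bf A3.}] For $u=0$ there are two linearly stable steady states $s^0,s^1$ in $\cD$. At every other steady state in $\cD$, the Jacobian has an eigenvalue with positive real part.
\item[{\bf A4.}] Some pulse~\eqref{eq:pulse} with $\mu\le\bar\mu$ switches~\eqref{eq:ode} from $s^0$ to $s^1$.
\end{enumerate}
Let $\cA^0,\cA^1\subset\cD$ be the two domains of attraction and $\Sigma=\cD\setminus(\cA^0\cup\cA^1)$. An input that vanishes after some time $T$ is \emph{switching} if $\phi(T,s^0,u)\in\cA^1$, and \emph{critical} if $\phi(T,s^0,u)\in\Sigma$. The critical pulses form the switching separatrix.

The process starts at a given point $X(0)=s^0+O(1/V)$ and is frozen if it leaves $\cD$. Fix a closed ball $\cN\subset\cA^1$ around $s^1$, in the interior of $\cD$. The switch \emph{succeeds} if $X(V)\in\cN$. The horizon $V$ is long enough for the system to settle and too short for spontaneous switching. We write $P_V(u)$ for the success probability of a deterministic input.

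A \emph{policy with $k$ measurements} chooses a time $t_1$ and an input on $[0,t_1)$. It observes $X(t_1)$, chooses $t_2>t_1$ and an input on $[t_1,t_2)$, and so on. After at most $k$ observations it fixes the input up to time $V$. Each choice is a measurable function of the earlier observations. The case $k=0$ is open-loop control. By $k=\infty$ we mean continuous feedback, where any predictable input is allowed. The {\bf control problem} is to find the infimum $J_k(V)$, over policies with $k$ measurements, of
\begin{equation}\label{eq:cost}
J=\E\int_0^V w(t)u(t)\,dt+K\,\Pb\bigl(X(V)\notin\cN\bigr).
\end{equation}
Its deterministic counterpart is $D_*=\inf\{\int_0^\infty wu\,dt: u\text{ is switching}\}$. We assume:
\begin{enumerate}
\item[{\bf A5.}] The price $w$ is continuous and positive, with $w(t)\to\infty$ and $\log w(t)=o(t)$ as $t\to\infty$. The penalty satisfies $K>D_*$.
\end{enumerate}
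The price may be constant on any bounded interval and may grow arbitrarily slowly afterwards. Its growth keeps the controller from simply waiting for a lucky fluctuation. The condition $K>D_*$ says that switching is worth attempting.

\subsection{Mechanism of Switching under Noise}
The results rest on the fact that $\Sigma$ is a differentiable hypersurface that repels at a uniform rate, whatever the dynamics inside it.

\begin{prop}\label{prop:geom}
Let A1--A4 hold.
\begin{enumerate}
\item If $x\in\Sigma$ and $y\in\cD$, then $y\succ x$ implies $y\in\cA^1$, and $y\prec x$ implies $y\in\cA^0$.
\item There is a continuous field $\ell\gg0$ on $\cD$ with $\ell\cdot\one=1$ such that $\ell(x)\cdot(y-x)=o(|y-x|)$, uniformly for $x,y\in\Sigma$.
\item We have $M_t(x)^\top\ell(\phi_t(x))=\Lambda_t(x)\ell(x)$ for a continuous function $\Lambda>0$. There are $c,\lambda>0$ with $\Lambda_t(x)\ge ce^{\lambda t}$ for all $x\in\Sigma$ and $t\ge0$.
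\end{enumerate}
\end{prop}

For an interior point $x$ close to $\Sigma$, we define its \emph{height} $\rho(x)$ by $x-\rho(x)\one\in\Sigma$.

The following heuristic explains the main result. Measure heights and costs in units of $V^{-1/2}$ and ignore constants. A margin $z$ above $\Sigma$ costs $z$, and noise overturns it with probability $e^{-z^2/2}$. If this accident costs $L$, the best margin is about $\sqrt{2\log L}$. In open loop the accident is a failure, so $L=\sqrt V$ and the margin is $\sqrt{\log V}$.

Now allow one measurement. We can start with a smaller margin, let the repulsion amplify it to $\sqrt{\log V}$ for free, and then look. If the cell is on the wrong side, it is still close to $\Sigma$, and a rescue costs only about $L=\sqrt{\log V}$. The initial margin therefore drops to $\sqrt{\log\log V}$. Each further measurement repeats this step, which leads to the scales
\begin{equation}\label{eq:L}
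L_{-1}=\sqrt V,\qquad L_k=\max\bigl\{1,\sqrt{2\log L_{k-1}}\bigr\},\qquad L_\infty=1 .
\end{equation}
Thus $L_k^2=\log^{(k+1)}V$ for $k<\log^*V-1$, and $L_k=1$ otherwise.

\section{Theoretical Results}\label{s:theory}
Let $u$ be a critical input that vanishes after $T$, and let $x(t)=\phi(t,s^0,u)$. Define the adjoint $p$ on $[0,\infty)$ and the noise level $\sigma$ by
\begin{equation}\label{eq:adjoint}
\dot p=-\partial_xg(x,u)^\top p,\qquad p(T)=\ell(x(T)),\qquad \sigma(u)^2=\int_0^\infty p^\top Q(x,u)\,p\,dt .
\end{equation}
By Proposition~\ref{prop:geom}, $p\gg0$ and $p(t)=\ell(x(t))/\Lambda_{t-T}(x(T))$ for $t\ge T$. Hence $0<\sigma<\infty$. A different choice of $T$ only rescales $p$.

\begin{thm}\label{thm:probit}
Let A1--A4 hold. Let $u_V$ be deterministic inputs that vanish after a fixed time $T$ and converge to a critical input $u$ as $V\to\infty$. Put $z_V=\sqrt V\rho(\phi(T,s^0,u_V))/\sigma(u)$. Then
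\begin{equation}\label{eq:probit}
\Phi^{-1}\bigl(P_V(u_V)\bigr)=z_V+o(1+|z_V|).
\end{equation}
\end{thm}

For bounded $z_V$, this says that $P_V=\Phi(z_V)+o(1)$. For $z_V\to\infty$, it says that the failure probability is $\exp(-(1+o(1))z_V^2/2)$. In the case of pulses, noise widens the switching separatrix into a band whose width can be computed.

\begin{cor}\label{cor:pulse}
Let A1--A4 hold, let $\mu h(\cdot,\tau)$ be critical, and let $\mu_V\to\mu$ in $[0,\bar\mu]$. Then the pulses $u_V=\mu_Vh(\cdot,\tau)$ satisfy~\eqref{eq:probit} with
\[
z_V=\frac{\sqrt V(\mu_V-\mu)}{\varsigma},\qquad \varsigma=\frac{\sigma}{\int_0^\tau p\cdot b(x)\,dt}.
\]
\end{cor}

We turn to the control problem. A critical input is \emph{optimal} if $\int_0^\infty wu\,dt=D_*$. For such an input, $\psi(t)=p(t)\cdot b(x(t))/w(t)$ is the height gained per unit cost at time $t$. Set
\begin{equation}\label{eq:gamma}
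\kappa(u)=\operatorname*{ess\,inf}_{\{t:\,u(t)>0\}}\psi(t),\qquad \gamma_*=\inf_{u\text{ optimal}}\frac{\sigma(u)}{\kappa(u)} .
\end{equation}
The ratio $\sigma/\kappa$ is the marginal cost of one standard deviation of height. It does not depend on the scaling of $p$.

\begin{thm}\label{thm:main}
Let A1--A5 hold. Then optimal inputs exist, $0<\gamma_*<\infty$, and the following statements hold.
\begin{enumerate}
\item For every fixed integer $k\ge0$, as $V\to\infty$,
\[
J_k(V)=D_*+(\gamma_*+o(1))\sqrt{\frac{\log^{(k+1)}V}{V}} .
\]
\item There are $c,C>0$ such that, for all large $V$ and all $k\in\{0,1,\dots,\infty\}$,
\[
cL_k-C\le\sqrt V\,\bigl(J_k(V)-D_*\bigr)\le CL_k .
\]
Consequently, for $k$ depending on $V$, we have $J_k-J_\infty=O(V^{-1/2})$ if and only if $k\ge\log^*V-O(1)$.
\item Fix $T$. With constants depending on $T$, the lower bound in 2) also holds for policies that observe the state continuously until time $T$ and make at most $k$ measurements afterwards.
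\end{enumerate}
\end{thm}

The optimal input is not required to be unique or to be a single pulse.

\section{Computation of the Margin and the Policy}\label{s:comp}
The ratios $\varsigma$ and $\sigma/\kappa$ can be computed from one critical trajectory, without knowing its limit set. Integrate the adjoint equation backwards from a large time $S$ with terminal value $\one$, and truncate the integral in~\eqref{eq:adjoint} at $S$. By~\eqref{eq:rows} in the Appendix, the computed vector at time $t$ agrees with a fixed multiple of $p(t)$ up to a relative error $O(e^{-c(S-t)})$. Since $p$ decays exponentially, the error in either ratio is exponentially small in $S$.

The policies that attain Theorem~\ref{thm:main} have the following form. For $k=0$ only the first step is used.

Step 1. Choose an optimal input with $\sigma/\kappa$ close to $\gamma_*$. Enlarge it, at an extra cost slightly above $\gamma_*L_k/\sqrt V$, and apply it in open loop.

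Step 2. Wait until the amplification $\Lambda$ along the critical trajectory reaches $L_{k-1}^{\beta}$, with $\beta$ slightly above one.

Step 3. For $j=k-1,\dots,0$, measure the state and compute the deficit $(AL_j/\sqrt V-\rho(X))_+$, where $A$ is a large constant. Apply a pulse of magnitude $\bar\mu$ whose duration is proportional to the deficit. Then wait for a time of order $L_j^2$.

By Proposition~\ref{prop:geom}, the height of a measured state can be found by bisection along the direction $\one$, using only simulations of~\eqref{eq:ode}.

\section{Examples}\label{s:examples}
\emph{A Self-Activating Gene.} Let one protein be produced at rate $\alpha(x)+u$ and degraded at rate $x$. Suppose that $f(x)=\alpha(x)-x$ is $C^1$ and has exactly three zeros $0<s^0<s^u<s^1$, all simple, the outer two being stable. Let $\bar\mu>\max_{[s^0,s^u]}(-f)$ and $\tau_*=\int_{s^0}^{s^u}dx/(f+\bar\mu)$. Take a price as in A5 with $w=1$ on $[0,\tau_*]$ and $w>1$ afterwards.

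Between $s^0$ and $s^u$ we have $\dot x\le u(f+\bar\mu)/\bar\mu$, so reaching $s^u$ takes a dose of at least $\bar\mu\tau_*$. The only optimal input is therefore the pulse $\bar\mu h(\cdot,\tau_*)$. The adjoint equals $\bar\mu/(f(x)+\bar\mu)$ during the pulse and $e^{-f'(s^u)(t-\tau_*)}$ after it. Hence $\kappa=1$ and
\[
\gamma_*^2=\bar\mu^2\int_{s^0}^{s^u}\frac{\alpha(x)+x+\bar\mu}{(f(x)+\bar\mu)^3}\,dx+\frac{s^u}{f'(s^u)} .
\]
The two terms are the noise accumulated during and after the pulse. The second diverges as $f'(s^u)\to0$, which shows the role of A3.

\emph{The LacI-TetR Switch and the Eight-Species Repressilator.} With the parameters of~\cite{source}, the toggle switch is
\[
\dot x_1=\frac{40}{1+x_2^4}+0.05-x_1+u,\qquad \dot x_2=\frac{30}{1+x_1^4}+0.1-x_2 .
\]
The repressilator is $\dot x_i=40/(1+x_{i-1}^3)+0.5-x_i$, with indices modulo $8$ and with $u$ added to the first equation. Treat production and degradation as separate reactions. Then A1 and A2 hold on $[0.01,41+\bar\mu]^n$ for the alternating orthant order. Let $s^1$ be the stable state in which $x_1$ is high. Assumption A4 holds for $\bar\mu\ge41$, because a long pulse then drives each gene in turn past its value at $s^1$.

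To check A3, note that steady states correspond to fixed points of the increasing bounded map $H$ obtained by composing the Hill functions around the loop. In both models $H(0)>0$, $H(1)<1$ and $H(10)>10$, so there are at least three fixed points. Each Hill function is a M\"obius transform of $x^q$ with $q>1$, so $H$ has negative Schwarzian derivative. Thus $H'$ has no local minimum on $(0,\infty)$ and equals one at most twice. It follows that there are exactly three fixed points, with $H'<1$ at the outer two and $H'>1$ at the middle one. The eigenvalues $\zeta$ of the Jacobian solve $(1+\zeta)^n=H'$, which gives A3.

In the repressilator, the middle steady state has eigenvalues close to $-1+2.3e^{2\pi\mathrm{i}m/8}$, $m=0,\dots,7$. Three of them are unstable, so the only steady state on $\Sigma$ is unstable even within $\Sigma$. An analysis based on a saddle with one unstable direction does not apply here, while Theorems~\ref{thm:probit} and~\ref{thm:main} do.

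\section{Conclusion and Discussion}
Under A1--A5 we have found the asymptotic trade-off between dose and observation in stochastic switching. The results support the open-loop approach of~\cite{source}, since giving up all measurements costs only $O(\sqrt{\log V/V})$. They also show how to use a few measurements when these are available: after the main input has ended, at rapidly increasing intervals. Monotonicity was needed only for the rate equations.

Our statements are asymptotic and give no error bound at a particular volume. They also assume a known model, a known initial state and exact measurements of the whole state. Noisy reporters and uncertain parameters remain to be treated.

\appendices
\section{Proofs}
The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $V$ or on the policy. Numbered constants are fixed, and $V$ is always large. The \emph{dose} of an input is its unweighted integral.

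\subsection{Geometry of the Basin Boundary}
\begin{proof-of}{Proposition~\ref{prop:geom}}
{\bf A.} By A2, all entries of $M_t(x)$ are positive for $t>0$~\cite[Ch.~4]{smith}. By compactness, those of $M_1(x)$ lie in a fixed interval $[c,C]$. Birkhoff's theorem~\cite{birkhoff} states that such matrices contract Hilbert's projective metric on the positive cone by a uniform factor less than one. Hence the nested cones $M_t(x)^\top\R^n_{\ge0}$ shrink to a ray at a uniform exponential rate. Let $\ell(x)$ be the point of this ray with $\ell\cdot\one=1$. Then $\ell$ is continuous, $\ell\succeq c\one$, and
\begin{equation}\label{eq:rows}
\text{each row of }M_t(x),\text{ divided by its sum, equals }\ell(x)^\top+O(e^{-ct}).
\end{equation}
The chain rule gives the identity in 3), with $\Lambda_{t+s}(x)=\Lambda_s(\phi_t(x))\Lambda_t(x)$. This identity implies
\begin{equation}\label{eq:comparable}
c\Lambda_t(x)\|v\|_1\le\|M_t(x)v\|_1\le C\Lambda_t(x)\|v\|_1\qquad\text{for }v\succeq0 .
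\end{equation}

{\bf B.} At a steady state $e\in\Sigma$, the number $\Lambda_1(e)$ is the Perron root of $M_1(e)$, which exceeds one by A3. So $\Lambda_t(x)\to\infty$ whenever $\phi_t(x)$ converges to such a state.

Let $x\in\Sigma$ and suppose that $\Lambda_t(x)$ is bounded. The velocity of its trajectory is $M_t(x)g(x,0)$. If $\ell(x)\cdot g(x,0)\ne0$, then by~\eqref{eq:rows} every component of the velocity eventually has a fixed sign. If $\ell(x)\cdot g(x,0)=0$, then by~\eqref{eq:rows} and~\eqref{eq:comparable} the velocity is $O(e^{-ct})$. In both cases the trajectory converges to a steady state. This state lies in $\Sigma$, because $\Sigma$ is compact and forward invariant, and we have a contradiction.

Thus each $x\in\Sigma$ has a time $t$ with $\Lambda_t(x)>2$. By compactness these times can be chosen in a bounded set. Concatenating them proves 3).

{\bf C.} By A4 and monotonicity, $s^0\preceq s^1$. At the lowest corner $x$ of $\cD$ we have $g(x,0)\gg0$, so its trajectory increases to the smallest steady state. This limit is not in $\Sigma$, since otherwise the velocity would be unbounded by part B and~\eqref{eq:comparable}. So the limit is $s^0$. In the same way, the highest corner converges to $s^1$. By comparison, every point below a point of $\cA^0$ is in $\cA^0$, and every point above a point of $\cA^1$ is in $\cA^1$.

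If $x\prec y$ were both in $\Sigma$, the segment between them would therefore lie in $\Sigma$. Integrating~\eqref{eq:comparable} along it gives $\|\phi_t(y)-\phi_t(x)\|_1\to\infty$, which is impossible. This proves 1).

{\bf D.} Given $\eps>0$, fix $t$ such that the error in~\eqref{eq:rows} is below $\eps/2$ in the sum norm. Let $x,y\in\Sigma$ satisfy $|\ell(x)\cdot(y-x)|\ge\eps|y-x|>0$. Then all components of $M_t(x)(y-x)$ have the same sign and modulus at least $c(\eps)|y-x|$. If $|y-x|$ is small enough, uniformly in $x$, the points $\phi_t(x)$ and $\phi_t(y)$ are strictly ordered. This contradicts 1) and proves 2).
\end{proof-of}

We now define the height globally. Let $\cD_a$ be the box $\cD$ with every face moved inwards by $a$. Choose $\eta>0$ so small that $g$ points inwards, with normal speed at least $c$, on the faces of $\cD_a$ for all $a\le3\eta$. These boxes are invariant under all inputs, and $s^0\in\cD_{3\eta}$. Put $\cD'=\cD_\eta$ and $\cD''=\cD_{2\eta}$. We may assume $\cN\subset\cD''$. For $x\in\cD'$ let
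\[
\rho(x)=\sup\{r\in[-\eta,\eta]:x-r\one\in\cA^1\},
\]
with value $-\eta$ if the set is empty. Extend $\rho$ to $\R^n$ by first projecting onto $\cD'$.

By part C, $\rho$ is nondecreasing and $1$-Lipschitz. On $\cD'$ it is positive in $\cA^1$, negative in $\cA^0$, and bounded in modulus by the distance to $\Sigma$. By part D, it is $C^1$ in the interior of $\cD'$ wherever $|\rho|<\eta$, with gradient $\ell(x-\rho(x)\one)\succeq c\one$.

Apply Proposition~\ref{prop:geom}, statement 2), to the points $\phi_t(x-\rho(x)\one)$ and $\phi_t(x)-\rho(\phi_t(x))\one$. Uniformly for $x\in\cD'$ and bounded $t$, this gives
\begin{equation}\label{eq:linear}
\rho(\phi_t(x))=(\Lambda_t(x)+o(1))\rho(x)\qquad\text{as }\rho(x)\to0 .
\end{equation}

Fix a block length $\Delta\ge1$ so large that every solution in $\cD$ is in $\cD_{3\eta}$ at time $\Delta$, and that on $\Sigma$ we have $\Lambda_\Delta\ge5$ and $\|M_\Delta v\|_1\ge2\|v\|_1$ for $v\succeq0$. The unforced flow preserves the sign of $\rho$ on $\cD'$. By~\eqref{eq:linear} and compactness, there are $\eta_0\in(0,\eta)$ and $c_0\in(0,1]$ such that, on $\cD'$,
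\begin{equation}\label{eq:expand}
|\rho(\phi_\Delta(x))|\ge4\min\{|\rho(x)|,\eta_0\},\qquad c_0|\rho(x)|\le|\rho(\phi_t(x))|\le C|\rho(x)|\quad(0\le t\le\Delta).
\end{equation}

\subsection{The Effect of Noise}
Estimates that start at a time $t$ are conditional on the past, and $t$ may be a measurement time. For any policy, with $u$ the realised input, let
\[
\xi(t,S)=\sup_{0\le s\le S}\bigl|X(t+s)-\phi(s,X(t),u(t+\cdot))\bigr| .
\]
Until $X$ leaves $\cD$, the process $N(t)=X(t)-X(0)-\int_0^tg(X,u)\,ds$ is a martingale plus a drift $O(1/V)$. Its jumps are $O(1/V)$, and its predictable quadratic variation grows at rate $O(1/V)$. Bernstein's inequality for martingales and Gronwall's lemma give, for $X(t)\in\cD'$ and $S\ge1$,
\begin{equation}\label{eq:noise}
\Pb\bigl(\xi(t,S)>r\bigr)\le C\exp(-e^{-CS}Vr^2)\qquad(r>0).
\end{equation}
One first obtains this for $r<\eta$, when no exit from $\cD$ can occur before the deviation reaches $r$. It extends to all $r$ because $\xi$ is bounded.

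Outside an event of probability $Ce^{-cV}$, the deviation on every block up to time $V$ is below $\eta/2$. In that case a process started in $\cD''$ stays in $\cD'$ during the first block and in $\cD''$ afterwards. The process started at $X(0)$ never leaves $\cD''$. We omit this exceptional event whenever it is absorbed by the other error terms.

The first lemma says that a height well above $V^{-1/2}$ decides the outcome, unless a comparable dose is spent.

\begin{lem}\label{lem:commit}
There is $C_0\ge1$ with the following property. Let $X(t)\in\cD''$ and $0<r\le\eta$. For every policy, outside an event of probability $Ce^{-cVr^2}$:
\begin{enumerate}
\item[(a)] If $\rho(X(t))\ge r$, then $\rho(X(t+i\Delta))\ge\min\{2^ir,\eta_0\}$ whenever $t+i\Delta\le V$. If also $t\le V/2$ and the input vanishes after $V/2$, the switch succeeds.
\item[(b)] If $\rho(X(t))\le-r$, then $\rho(X(s))\le-r/C_0$ for every $s\in[t,V]$ with $\int_t^su\le r/C_0$.
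\end{enumerate}
Statement (b) holds for solutions of~\eqref{eq:ode} without exception and for all $s\ge t$.
\end{lem}
\begin{pf}
We may assume $Vr^2\ge1$. Put $t_i=t+i\Delta$ and $r_i=\min\{2^ir,\eta_0\}$, so that $r_i\ge r\eta_0/\eta$. Summing~\eqref{eq:noise} shows that $\xi(t_i,\Delta)\le c_0r_i/4$ on all blocks up to time $V$, outside an event of the stated probability.

(a) Suppose $\rho(X(t_i))\ge r_i$. Monotonicity of~\eqref{eq:ode} in the input and~\eqref{eq:expand} give $\rho(X(t_{i+1}))\ge4r_i-r_i/4\ge r_{i+1}$. The level $\eta_0$ is reached after $O(\log V)$ blocks. The unforced flow converges to $s^1$ uniformly on the compact set $\{x\in\cD':\rho(x)\ge\eta_0\}$. Applying~\eqref{eq:noise} on a last interval of large bounded length gives $X(V)\in\cN$.

(b) Within one block, a dose $r/C_0$ moves the deterministic solution by at most $Cr/C_0$. For large $C_0$ this is at most $c_0r_i/4$. If $\rho(X(t_i))\le-r_i$, then by~\eqref{eq:expand} the height is at most $-c_0r_i/2$ during the block and at most $-2r_i$ at its end. Induction gives (b), after enlarging $C_0$. The deterministic case is the same with $\xi=0$.
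\end{pf}

\begin{lem}\label{lem:clt}
Fix $T$. Let the process start at $x_V\to x_0$, with $x_V\in\cD''$, under deterministic inputs $u_V\to u$. Suppose that $x(t)=\phi(t,x_0,u)$ satisfies $x(T)\in\Sigma$. Let $p$ be the adjoint along $x$ with $p(T)=\ell(x(T))$, and suppose that $v=\int_0^Tp^\top Qp\,dt>0$. Then
\[
G_V=\sqrt V\,\bigl[\rho(X(T))-\rho(\phi(T,x_V,u_V))\bigr]
\]
converges in law to a centred normal variable of variance $v$. If $z_V\to\infty$ and $z_V=o(\sqrt V)$, then $\log\Pb(\pm G_V\ge z_V)\sim-z_V^2/(2v)$.
\end{lem}
\begin{pf}
Take $z_V=1$ for the first claim. Let $y_V(t)=\phi(t,x_V,u_V)$, and let $p_V$ be the adjoint along $y_V$ with $p_V(T)=\nabla\rho(y_V(T))$. The input enters affinely, so $y_V\to x$ and $p_V\to p$ uniformly, and $\int_0^Tp_V^\top Q(y_V,u_V)p_V\,dt\to v$.

Write $\xi=\xi(0,T)$. Linearising $g$ and $\rho$ and differentiating $p_V\cdot(X-y_V)$ gives
\[
\Bigl|G_V-\sqrt V\int_0^Tp_V\cdot dN\Bigr|\le\sqrt V\,\xi\,\omega(\xi)
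\]
for small $\xi$, where $\omega$ is a modulus of continuity independent of $V$. Let $\eps_V=R_Vz_V/\sqrt V$, with $R_V\to\infty$ so slowly that $\eps_V\to0$ and $R_V\omega(\eps_V)\to0$. On $\{\xi\le\eps_V\}$ the right-hand side is $o(z_V)$. The complement has probability at most $Ce^{-cR_V^2z_V^2}$, which is negligible for both claims.

We may therefore replace the reaction rates by $Va_i(y_V,u_V)$ from the first time that $|X-y_V|>\eps_V$. All rates are then $V(a_i(y_V,u_V)+o(1))$, uniformly. Let $H_V$ be the compensated sum, over the reactions in $[0,T]$, of the jumps $\zeta_i=p_V\cdot\nu_i/\sqrt V$. Then $G_V=H_V+o(z_V)$ on $\{\xi\le\eps_V\}$. The random variable
\[
\exp\Bigl(\theta H_V-\int_0^T\sum_i\text{rate}_i\,(e^{\theta\zeta_i}-1-\theta\zeta_i)\,dt\Bigr)
\]
has mean one. For $\theta=O(z_V)$, the integral equals $(v+o(1))\theta^2/2$, with a deterministic bound on the error. Hence $\log\E e^{\theta H_V}=(v+o(1))\theta^2/2$. Convergence of moment generating functions gives the first claim. The G\"artner--Ellis theorem~\cite[Thm.~2.3.6]{dz}, applied to $H_V/z_V$ at speed $z_V^2$, gives the rate function $y^2/(2v)$ and hence the second.
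\end{pf}

\begin{proof-of}{Theorem~\ref{thm:probit} and Corollary~\ref{cor:pulse}}
Note that $z_V=o(\sqrt V)$. Passing to subsequences, we may assume that $z_V$ converges in $[-\infty,\infty]$. Fix $S>T$ and $\delta\in(0,1)$. Put $\Lambda=\Lambda_{S-T}(x(T))$ and $\sigma_S^2=\int_0^Sp^\top Qp\,dt$. The adjoint with terminal value $\ell(x(S))$ is $\Lambda p$, so Lemma~\ref{lem:clt} applies on $[0,S]$ with $v=\Lambda^2\sigma_S^2$. By~\eqref{eq:linear},
\[
Z:=\frac{\sqrt V\rho(X(S))}{\Lambda\sigma}=z_V+o(1+|z_V|)+\frac{G_V}{\Lambda\sigma}.
\]
On the event $|Z|\ge\delta(1+|z_V|)$, Lemma~\ref{lem:commit} shows that the sign of $Z$ determines the outcome, except with conditional probability $C\exp(-c\delta^2\Lambda^2\sigma^2(1+|z_V|)^2)$. These constants $c,C$ do not depend on $S$.

Now let $V\to\infty$, then $S\to\infty$, and then $\delta\to0$. In the second limit, $\Lambda\to\infty$ and $\sigma_S\to\sigma$. If $z_V\to z\in\R$, we obtain $P_V\to\Phi(z)$. If $z_V\to+\infty$, we obtain $\log(1-P_V)\sim-z_V^2/2$. If $z_V\to-\infty$, we obtain $\log P_V\sim-z_V^2/2$. Each of these is~\eqref{eq:probit}.

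The corollary follows because the derivative of $\rho(\phi(\tau,s^0,\mu))$ with respect to $\mu$ is $\int_0^\tau p\cdot b\,dt>0$.
\end{proof-of}

\subsection{The Deterministic Problem}
Write $D_T(u)=\int_0^Twu\,dt$ and $m_T(u)=\rho(\phi(T,s^0,u))$. Both are continuous in $u$. Where $|m_T|<\eta$, the derivative of $m_T$ in a direction $\tilde u$ is $\int_0^T(q\cdot b)\tilde u\,dt$, where $q$ is the adjoint with terminal value $\nabla\rho$. When inputs converge, the functions $q\cdot b$ converge uniformly.

\begin{lem}\label{lem:det}
There are $C_1\ge1$ and $T_*$ such that $w\ge4C_0C_1$ on $[T_*,\infty)$ and, for all $T\ge T_*$ and all inputs,
\begin{equation}\label{eq:penalty}
D_T(u)\ge\bigl(D_*-C_1m_T(u)_-\bigr)_++c(T)\,m_T(u)_+ ,
\end{equation}
where $c(T)>0$. Optimal inputs exist and vanish after $T_*$. Moreover, $0<\gamma_*<\infty$.
\end{lem}
\begin{pf}
{\bf A.} If $m_T(u)=0$, then by Proposition~\ref{prop:geom} an arbitrarily short extra pulse at time $T$ switches the system. Hence $D_T(u)\ge D_*$.

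If $m_T(u)>0$, choose $\theta\in(0,1)$ with $m_T((1-\theta)u)=0$. Then $(1-\theta)D_T(u)\ge D_*$. Also $\theta D_T(u)\ge c(T)m_T(u)$, because $m_T$ is Lipschitz in the $L^1$ norm. Adding these inequalities gives~\eqref{eq:penalty} in this case.

{\bf B.} For $m_T(u)<0$ we need a constant that does not depend on $T$. By the choice of $\Delta$, there is $\eta_1\in(0,\eta)$ such that
\begin{equation}\label{eq:persist}
\|\partial_x\phi(\Delta,x,u)v\|_1\ge\|v\|_1\qquad(v\succeq0)
\end{equation}
whenever $x\in\cD'$, $|\rho(x)|\le\eta_1$ and the dose is at most $\eta_1$. Choose $T_1$ so that $\bar\mu h(\cdot,T_1)$ is switching and costs more than $D_*+1$, and so that $w\ge C_0D_*/\eta_1$ after $T_1$.

Let $T\ge T_1$. Taking $C_1\ge C_0D_*/\eta_1$, we may assume that $D_T(u)<D_*$ and $-\eta_1/C_0<m_T(u)<0$. The dose on $[T_1,T]$ is then below $\eta_1/C_0$. Put
\[
u_\theta=u+\theta(\bar\mu-u)h(\cdot,T_1),\qquad F(\theta)=m_T(u_\theta).
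\]
The function $F$ is nondecreasing and $F(1)>0$. As long as $F(\theta)\le0$, the trajectory of $u_\theta$ satisfies $-\eta_1<\rho\le0$ on $[T_1,T]$. Indeed, a positive height would stay positive, and a height at most $-\eta_1$ would force $F(\theta)\le-\eta_1/C_0$ by Lemma~\ref{lem:commit}(b).

The vector $\partial_\theta x(T_1)\succeq0$ has norm at least $c\int_0^{T_1}(\bar\mu-u)\,dt$, which is bounded below by the choice of $T_1$. By~\eqref{eq:persist}, its norm does not decrease over the following full blocks. The last partial block loses at most a fixed factor. Hence $F'\ge c$, with $c$ independent of $T$. So $F$ vanishes at some $\theta\le Cm_T(u)_-$, and part A gives $D_*\le D_T(u)+C\theta$. This proves~\eqref{eq:penalty}. Now choose $T_*\ge T_1$ with $w\ge4C_0C_1$ after $T_*$.

{\bf C.} Let $u$ be switching or critical, with dose $d$ after $T_*$. By Lemma~\ref{lem:commit}(b), $m_{T_*}(u)_-\le C_0d$. So the total cost of $u$ is at least $D_*+3C_0C_1d$. Hence $d=0$ for optimal inputs, and $d\to0$ along a minimising sequence. A limit of such a sequence on $[0,T_*]$ has $m_{T_*}\ge0$ and cost at most $D_*$. By~\eqref{eq:penalty}, it is optimal.

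Normalise $p$ at time $T_*$. Then $\sigma$ and $\kappa$ are bounded above and away from zero over all optimal inputs, so $0<\gamma_*<\infty$.
\end{pf}

From now on the adjoint of an optimal input is normalised at $T_*$. For a given $T\ge T_*+1$ we write $\Lambda=\Lambda_{T-T_*}(x(T_*))$ and $\sigma_T^2=\int_0^Tp^\top Qp\,dt$. At the optimal input, the gradient of $m_T$ is $\Lambda w\psi$, and the variance in Lemma~\ref{lem:clt} is $\Lambda^2\sigma_T^2$.

\begin{lem}\label{lem:price}
Let $u$ be optimal and $\kappa=\kappa(u)$.
\begin{enumerate}
\item[(a)] Let $T\ge T_*+1$. If $u_V\to u$ and $m_T(u_V)\ge0$, then $m_T(u_V)\le(\Lambda\kappa+o(1))(D_T(u_V)-D_*)$.
\item[(b)] Let $0<\kappa'<\kappa$ and $d_V\downarrow0$. There are inputs $u_V$, vanishing after $T_*+1$, with cost $D_*+d_V$ and $\|u_V-u\|_\infty=O(d_V)$, such that $m_T(u_V)\ge\Lambda\kappa'd_V$ for each fixed $T\ge T_*+1$ and large $V$.
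\end{enumerate}
\end{lem}
\begin{pf}
(a) Fix $\kappa<\kappa_1<\kappa_2$ and let $O=\{t\le T:\psi(t)<\kappa_1\}$. Then $\int_Owu_V\to\int_Owu>0$. Define $\theta_V\to0$ by $\theta_V\int_Owu_V=m_T(u_V)/(\Lambda\kappa_2)$. By convergence of the gradients, the input $(1-\theta_V1_O)u_V$ still has $m_T\ge0$ for large $V$. Its cost $D_T(u_V)-m_T(u_V)/(\Lambda\kappa_2)$ is therefore at least $D_*$. Now let $\kappa_2\downarrow\kappa$.

(b) In the interval $[0,T_*+1]$, the essential supports of $u$ and $\bar\mu-u$ are nonempty closed sets that cover the interval. So they meet, and $\psi\ge\kappa$ at a common point. Hence $O=\{t\le T_*+1:\psi(t)>\kappa'\}$ satisfies $\int_O(\bar\mu-u)>0$. Take $u_V=u+\theta_V(\bar\mu-u)1_O$, with $\theta_V$ chosen to add cost $d_V$. The formula for the gradient gives the claim.
\end{pf}

\subsection{The Cost of Acting between Measurements}
The next lemma is a converse to Lemma~\ref{lem:commit}(a). A height $r$ that is not observed is lost with probability at least $e^{-CVr^2}$.

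\begin{lem}\label{lem:down}
There are $C_2,z_0,\eta_2>0$ with the following property. Let $z_0/\sqrt V\le r\le\eta_2$, $X(t)\in\cD''$ and $\rho(X(t))\le r$. Let $t'\in[t,V]$ and the input on $[t,t']$ be fixed at time $t$, with dose at most $r$. Then
\[
\Pb\bigl(\rho(X(t'))\le C_2r\bigr)\ge e^{-C_2Vr^2}.
\]
\end{lem}
\begin{pf}
By~\eqref{eq:expand}, the deterministic solution has height at most $Cr$ during the first block. If $t'\le t+\Delta$, the claim follows from~\eqref{eq:noise}. Otherwise, by Lemma~\ref{lem:commit}(b), it is enough to show that
\begin{equation}\label{eq:down}
\Pb\bigl(\rho(X(t+\Delta))\le-C_0r\bigr)\ge e^{-C'Vr^2}
\end{equation}
for some $C'$. If the deterministic height at time $t+\Delta$ is below $-2C_0r$, this again follows from~\eqref{eq:noise}. So assume that it lies in $[-2C_0r,Cr]$.

For $T=\Delta$ and $u=0$, the variance in Lemma~\ref{lem:clt} is at least some $v_0>0$, uniformly in the starting point. Take $C'>(C+C_0)^2/(2v_0)$. If~\eqref{eq:down} failed for every choice of $z_0$ and $\eta_2$, it would fail along a sequence with $r\to0$ and $Vr^2\to\infty$. Along a subsequence, the starting points converge to a point of $\Sigma$ and the inputs converge to zero. This contradicts Lemma~\ref{lem:clt}.
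\end{pf}

\begin{lem}\label{lem:blind}
There are $c_1,z_1>0$ with the following property. Let $j\ge0$ satisfy $L_j\ge z_1$, and put $r_j=c_1L_j/\sqrt V$. Suppose that $\rho(X(t))\le r_j$ and that at most $j$ measurements are made after $t$. Let $B$ be the event that the switch fails or that $X$ is outside $\cD''$ at some time. Then, conditionally on the past,
\[
\E\int_t^Vu\,ds+\Pb(B)\ge r_j .
\]
\end{lem}
\begin{pf}
Take $c_1^2=1/(4C_2)$, so that $e^{-C_2Vr_j^2}=L_{j-1}^{-1/2}$. Take $z_1>1$ so large that $L_j\ge z_1$ implies
\[
c_1L_j\ge z_0,\qquad C_2L_j\le L_{j-1},\qquad L_j\le L_{j-1}^{1/2}.
\]
We use induction on $j$, and may assume $X(t)\in\cD''$. Let $t'$ be the next measurement time, or $V$ if there is none. Both $t'$ and the input on $[t,t']$ are known at time $t$. If the dose on this interval exceeds $r_j$, we are done. Otherwise Lemma~\ref{lem:down} gives $\rho(X(t'))\le C_2r_j$ with probability at least $L_{j-1}^{-1/2}$.

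If there is no further measurement, this event is a failure, because $\rho\ge c$ on $\cN$. Its probability is at least $V^{-1/4}\ge r_j$. This covers the case $j=0$.

If there is a further measurement, then $C_2r_j\le r_{j-1}$, and the induction hypothesis applies at $t'$. It gives the lower bound $L_{j-1}^{-1/2}r_{j-1}\ge r_j$.
\end{pf}

The last lemma analyses Step 3 of Section~\ref{s:comp}. Let $\bar w(t)=\max_{[0,t]}w$.

\begin{lem}\label{lem:rescue}
There are $A,C>0$ with the following property. Let $0\le j<\log^*V$, and let a state $x\in\cD''$ be measured at a time $t\le(T_*+1)L_j^2$. Then there is a continuation with $j$ further measurements whose expected cost, including the penalty, is at most
\begin{equation}\label{eq:rescue}
C\bar w(t+\Delta)\bigl(AL_j/\sqrt V-\rho(x)\bigr)_++C/\sqrt V .
\end{equation}
If $t=T_*$ and the input so far is deterministic, the measurement at $t$ may be replaced by the prediction $x=\phi(T_*,X(0),u)$.
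\end{lem}
\begin{pf}
{\bf A.} Consider a small target height $r>0$ and the deficit $\delta=(r-\rho(x))_+$. By~\eqref{eq:expand}, $\rho(\phi_\Delta(x))\ge r-C\delta$. Apply a pulse of magnitude $\bar\mu$ at the start of the block. Since $b\succ0$ and $\nabla\rho\succeq c\one$, the height at the end of the block increases at rate at least $c$ with the duration, as long as it lies in $(-\eta,\eta)$. So there is $\eta_3>0$ such that, if $\delta\le\eta_3$, a duration $C\delta\le\Delta$ gives $\rho(\phi(\Delta,x,u))\ge r$. If $\delta>\eta_3$, we give up and pay at most $K\le K\delta/\eta_3$. In both cases the cost is at most $C\bar w(t+\Delta)\delta$.

{\bf B.} Run stages $i=j,j-1,\dots,0$. Stage $i$ starts at a time $t_i$, where $t_j=t$, with a measurement and the correction of part A for the target $AL_i/\sqrt V$. It lasts $\lceil L_i^2\rceil+2$ blocks. Let $\delta_i$ be its deficit, set to zero if we gave up earlier. The cost of stage $j$ is the first term of~\eqref{eq:rescue}.

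The numbers $L_i^2$ at least double when $i$ decreases by one, except possibly in the first step. Hence $t_{i-1}+\Delta\le CL_i^2$ and $\bar w(t_{i-1}+\Delta)\le e^{CL_i^2}$. Here and in the next two paragraphs, the constants do not depend on $A$.

Suppose that stage $i\ge1$ is carried out. By~\eqref{eq:noise}, the height after its first block is at least $AL_i/(2\sqrt V)$, except with probability $Ce^{-cA^2L_i^2}$. Since $2^{L_i^2}\ge L_{i-1}$, Lemma~\ref{lem:commit}(a) gives
\[
\Pb(\delta_{i-1}>0)\le Ce^{-cA^2L_i^2}.
\]

The deterministic solution ends the stage with positive height, so $\delta_{i-1}\le AL_{i-1}/\sqrt V+\xi(t_i,t_{i-1}-t_i)$. By~\eqref{eq:noise}, $\E\delta_{i-1}^2\le A^2e^{CL_i^2}/V$ for $A\ge1$. By the Cauchy--Schwarz inequality, the expected cost of stage $i-1$ is at most
\[
CA\exp\bigl((C-cA^2)L_i^2\bigr)/\sqrt V .
\]

For large $A$, the sum over $i$ is $O(V^{-1/2})$, uniformly in $j$. The input ends at time $O(\log V)$. After stage $0$, Lemma~\ref{lem:commit}(a) bounds the probability of failure by $Ce^{-cA^2\log V}\le C/V$. This proves~\eqref{eq:rescue}.

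If the prediction is used, measure the deviations in stage $j$ from time $0$ instead of $T_*$. This changes only the constants.
\end{pf}

\subsection{The Main Theorem}
\begin{proof-of}{Theorem~\ref{thm:main}}
Lemma~\ref{lem:det} gives the existence of optimal inputs and the bounds on $\gamma_*$.

{\bf A. The upper bound in 2).} The cost $J_k$ is nonincreasing in $k$, and $L_k=1$ for $k\ge\log^*V-1$. So we may assume $k<\log^*V$. Apply an optimal input until $T_*$, and then use Lemma~\ref{lem:rescue} with $j=k$ and the predicted state. This state has height $O(1/V)$, so the total cost is at most $D_*+CL_k/\sqrt V$.

{\bf B. The lower bounds in 2) and 3).} Fix $T\ge T_*$. In this part the constants $c,C$ may depend on $T$. For any policy, put $Y=\rho(X(T))$ and split the cost as $J=\E D_T(u)+J'$. By~\eqref{eq:noise}, $\E|Y-m_T(u)|\le C/\sqrt V$. Applying~\eqref{eq:penalty} to the realised input gives
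\begin{equation}\label{eq:early}
\E D_T(u)\ge\E\bigl[(D_*-C_1Y_-)_++cY_+\bigr]-C/\sqrt V .
\end{equation}

Let $K'=(K+D_*)/2$. Suppose that $Y=-r$, with $r\sqrt V$ larger than a suitable constant. By Lemma~\ref{lem:commit}(b), with conditional probability at least $K'/K$, either the switch fails or the later dose exceeds $r/C_0$. On that event the later cost is at least $\min\{4C_1r,K\}$. Hence
\[
J'\ge\E\min\{2C_1Y_-,K'\}-C/\sqrt V .
\]
For $0\le r\le\eta$ we have $(D_*-C_1r)_++\min\{2C_1r,K'\}\ge D_*+cr$. Adding the two bounds yields
\begin{equation}\label{eq:general}
J\ge D_*+c\,\E|Y|-C/\sqrt V .
\end{equation}

Now suppose that at most $j$ measurements are made after $T$, with $L_j\ge z_1$. Lemma~\ref{lem:blind} and Markov's inequality give
\[
J'\ge c\,r_j\Pb(Y\le r_j)-Ce^{-cV}\ge c(r_j-\E|Y|)-Ce^{-cV}.
\]
Together with~\eqref{eq:early}, this gives $J\ge D_*+cr_j-C\E|Y|-C/\sqrt V$. Eliminating $\E|Y|$ by means of~\eqref{eq:general}, we obtain
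\begin{equation}\label{eq:order}
J\ge D_*+(cL_j-C)/\sqrt V .
\end{equation}
For $L_j<z_1$, including $j=\infty$, this follows directly from~\eqref{eq:general}. We placed no restriction on observations up to time $T$, so this proves 3) and the lower bound in 2). The last assertion of 2) follows because $L_k=O(1)$ exactly when $k\ge\log^*V-O(1)$.

{\bf C. The lower bound in 1).} Fix $k$, and put $\eps=L_k/\sqrt V$ and $L=L_{k-1}=e^{L_k^2/2}$. Suppose that, along a sequence $V\to\infty$, policies with $k$ measurements achieve $J\le D_*+\gamma\eps$ for some $\gamma\in(0,\gamma_*)$.

Let $t_V$ be the first measurement time, or $V$ if there is none. If $t_V$ were bounded along a subsequence, then~\eqref{eq:order} would apply with $j=k-1$. This is impossible because $L/L_k\to\infty$. Hence $t_V\to\infty$.

The input $u_V$ on $[0,t_V)$ is deterministic. Along a subsequence it converges to some $u$ on every bounded interval. For each $T\ge T_*+1$, \eqref{eq:general} gives $m_V:=m_T(u_V)=O(\eps)$. So $m_T(u)=0$ and $D_T(u)\le D_*$ for all such $T$, and $u$ is optimal by Lemma~\ref{lem:det}. Since $\gamma<\sigma(u)/\kappa(u)$, we can fix $T$ and $\beta$ with
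\[
\Bigl(\frac{(\Lambda\kappa+1)\gamma}{\Lambda\sigma_T}\Bigr)^2<\beta<1 .
\]

By Lemma~\ref{lem:price}(a), $(m_V)_+\le(\Lambda\kappa+o(1))\gamma\eps$. By~\eqref{eq:penalty}, the dose $d$ on $[T,t_V]$ satisfies
\[
4C_0C_1d\le J-D_T(u_V)\le\gamma\eps+C_1(m_V)_- .
\]
Thus $d\le r/C_0$ for $r=(m_V)_-+\gamma\eps$. The event $\{Y\le-r\}$ is the same as $\{Y-m_V\le-(m_V)_+-\gamma\eps\}$. By Lemma~\ref{lem:clt}, its probability is at least $e^{-\beta L_k^2/2}=L^{-\beta}$. Since $Vr^2\to\infty$, Lemma~\ref{lem:commit}(b) gives
\[
\Pb\bigl(\rho(X(t_V))<0\bigr)\ge L^{-\beta}/2 .
\]
If there is no measurement, this event is a failure and costs $K\ge KL/\sqrt V$. Otherwise Lemma~\ref{lem:blind} applies on it at time $t_V$, with $j=k-1$. In both cases, using $D_T(u_V)\ge D_*-O(\eps)$, we get
\[
J\ge D_*-O(\eps)+cL^{1-\beta}/\sqrt V .
\]
Since $L^{1-\beta}/L_k\to\infty$, this is a contradiction.

{\bf D. The upper bound in 1).} Keep $\eps$ and $L$ as in part C, and let $\gamma>\gamma_*$. Choose an optimal input $u$ and $\kappa'\in(0,\kappa(u))$ with $\beta:=(\gamma\kappa'/\sigma(u))^2>1$. Apply the input $u_V$ of Lemma~\ref{lem:price}(b) with $d_V=\gamma\eps$. It remains to show that all further costs can be kept to $O(V^{-1/2})$. For $k=0$, Theorem~\ref{thm:probit} bounds the failure probability by $V^{-\beta/2+o(1)}$, and we are done.

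Let $k\ge1$. Fix $1<\beta_1<\beta_2<\beta$ and a large $T$. Let $x(t)$ be the trajectory of $u$, and put
\[
Y_i=\rho(X(T+i\Delta)),\qquad \xi_i=\xi(T+i\Delta,\Delta),\qquad \lambda_i=\Lambda_\Delta(x(T+i\Delta))\in[5,C].
\]
Let $I$ be the least integer with $\lambda_0\cdots\lambda_{I-1}\ge L^{\beta_1}$. We make the first measurement at $t=T+I\Delta$. Note that $t=O(\log L)=O(\log\log V)$.

By~\eqref{eq:noise} and Gronwall's lemma, $|X-x|\le V^{-1/4}$ on $[0,t]$, except with probability $o(1/V)$. On this event, \eqref{eq:linear} gives
\[
Y_{i+1}\ge\tilde\lambda_iY_i-\xi_i,\qquad \tilde\lambda_i=\lambda_i+o(1)\ge4,
\]
uniformly in $i<I$. Therefore $Y_I\ge\Pi(Y_0-\Xi)$, where
\[
\Pi=\prod_{i<I}\tilde\lambda_i=L^{\beta_1+o(1)},\qquad \Xi=\sum_{i<I}4^{-i-1}\xi_i .
\]
Since $\Pi\ge AL$ for large $V$, the deficit at the first measurement satisfies
\begin{equation}\label{eq:deficit}
(AL/\sqrt V-Y_I)_+\le L^{\beta_1+o(1)}R_+,\qquad R=V^{-1/2}+\Xi-Y_0 .
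\end{equation}

Summing~\eqref{eq:noise} over the events $\{\xi_i>2^ir\}$ gives $\Pb(\Xi>r)\le Ce^{-cVr^2}$, with constants independent of $T$. Recall also that $m_T(u_V)\ge\Lambda\kappa'\gamma\eps$. By Lemma~\ref{lem:clt},
\begin{align*}
\Pb(R>0)&\le\Pb\bigl(V^{-1/2}+\Xi>\sqrt\Lambda\,\eps\bigr)+\Pb\bigl(Y_0\le\sqrt\Lambda\,\eps\bigr)\\
&\le CL^{-c\Lambda}+L^{-(\kappa'\gamma-\Lambda^{-1/2})^2/\sigma^2+o(1)} .
\end{align*}
If $T$ was chosen large enough, this is at most $L^{-\beta_2}$ for large $V$.

We have $R_+\le V^{-1/2}+\Xi+|Y_0-m_T(u_V)|$, so every moment of $\sqrt VR_+$ is bounded. H\"older's inequality then gives $\E R_+\le L^{-\beta_2+o(1)}/\sqrt V$. By A5, $\bar w(t+\Delta)=L^{o(1)}$.

Continue from time $t$ by Lemma~\ref{lem:rescue} with $j=k-1$. By~\eqref{eq:deficit}, the first term of~\eqref{eq:rescue} has expectation at most $L^{\beta_1-\beta_2+o(1)}/\sqrt V+o(V^{-1/2})=o(V^{-1/2})$. Hence
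\[
J_k(V)\le D_*+\gamma L_k/\sqrt V+O(V^{-1/2}).
\]
Letting $\gamma\downarrow\gamma_*$ completes the proof.
\end{proof-of}
\end{document}
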